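\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{One Integral to Bound the Error of the\\ One-Factor Sieve Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the convergence rate obtained by Borri, Chetverikov, Liu, and Tsyvinski for sieve least squares in the non-linear factor model $r_{it}=h(f_t\lambda_i)+\varepsilon_{it}$. The proof bounds the maximum of an exponential by its integral, using the fundamental theorem of calculus once in each coordinate. It involves no chaining, covering numbers, grid, or union bound. Under the original assumptions, it delivers the original rate in expectation and with explicit constants.
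\end{abstract}

\section{Introduction}

Non-linear factor models describe a large panel of returns through a few latent variables. In this paper, we consider the HFL model of \citet{BCLT24},
\begin{equation}\label{eq:model}
r_{it}=h(f_t\lambda_i)+\varepsilon_{it},\quad i=1,\dots,N,\ t=1,\dots,T.
\end{equation}
Only the returns $r_{it}$ are observed. The link $h$, the factor $f_t$, and the loading $\lambda_i$ are unknown, and the noise $\varepsilon_{it}$ has mean zero. Borri et al.\ fit the model by least squares, with a polynomial of degree $K$ in place of $h$. Their Theorem 3.1 says that the mean squared error of the fitted values is at most of order $(T+N+K)\log(TNK)/(NT)$, plus the squared approximation error.

We prove this theorem again, at full strength, by elementary calculus. The difficulty is to control the correlation between the noise and the fitted values, which depend on the noise. The usual solution is to discretize the parameter space. We use instead the inequality
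\begin{equation}\label{eq:key}
\max_{[0,1]^d}e^{Z}\le(1+B)^d\int_{[0,1]^d}e^{Z},
\end{equation}
which holds when all first partial derivatives of $Z$ are bounded by $B$, and which takes a few lines to prove. We apply it to a random function $Z$ whose maximum bounds the estimation error and which satisfies $E[e^Z]\le1$ at each point. The integral then has mean at most one, so $E[\max Z]\le d\log(1+E[B])$. Here $d$ is twice the number of parameters and $E[B]$ grows at most polynomially in $N$, $T$, and $K$. This gives the rate.

Our paper relates to the literature on risk bounds for least squares. \citet{BCLT24} use chaining. A shorter standard method uses a single net, as in \citet[Lemma 4]{SH20}. Our $Z$ is a linear noise term minus a quadratic term, that is, an offset process in the sense of \citet{LRS15}, who bound such processes by finite maxima and chaining. Summing exponentials of mean at most one over a discrete set of models is an older device; see \citet{BC91}. We keep the offset and remove the discretization.

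Our paper also draws on work that compares maxima with integrals. The one-dimensional step behind \eqref{eq:key} is the Sobolev-type inequality that \citet{G67} used for the large sieve. \citet[``Optimization limit'' lemma]{HB25} prove a version of \eqref{eq:key} with $3d^{-1/2}\mathrm{Lip}(Z)$ in place of $B$, and a related volume argument appears in \citet{BK99}. Integration over the parameter is also the basis of PAC-Bayesian analysis, which \citet{AC11} apply to regression and \citet{A25} uses in place of chaining. We therefore claim no novelty for inequalities of this type. Our contribution is to derive one directly, coordinate by coordinate, and to show that it replaces the whole empirical process argument for the HFL estimator.

Section \ref{sec:motivation} defines the estimator and proves \eqref{eq:key}. Section \ref{sec:rate} states the theorem, Section \ref{sec:comparison} compares the proofs, and Section \ref{sec:conclusion} concludes. The Appendix proves the theorem without relying on any of the works cited.

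\section{Motivation and Estimation}\label{sec:motivation}

We work in the setting of \citet{BCLT24}. The function $h$ is continuous on $[0,1]$, and the variables $f_t$ and $\lambda_i$, which may be random, lie in $(0,1]$. Let $N,T\ge2$ and $K\ge1$. The estimator is a measurable solution $(\{\widehat h_j\},\{\widehat f_t\},\{\widehat\lambda_i\})$ of
\begin{equation}\label{eq:estimator}
\min_{c\in[-L,L]^{K+1},\ \phi\in(0,1]^T,\ l\in(0,1]^N}\ 
\sum_{i=1}^N\sum_{t=1}^T\Big(r_{it}-\sum_{j=0}^Kc_j(\phi_tl_i)^j\Big)^2,
\end{equation}
and $\widehat h(x)=\sum_{j=0}^K\widehat h_jx^j$. As in the original theorem, the bound $L$ on the coefficients is the constant in Assumption \ref{as:approx} below.

The solution of \eqref{eq:estimator} is a random point of a box, whereas moment bounds apply at fixed points. To pass from one to the other, suppose first that $Z$ is continuously differentiable on $[0,1]$ with $|Z'|\le B$. For all $x,y\in[0,1]$,
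\[
e^{Z(x)}=e^{Z(y)}+\int_y^xZ'(s)e^{Z(s)}\,ds\le e^{Z(y)}+B\int_0^1e^{Z(s)}\,ds.
\]
Integrating over $y$ gives $e^{Z(x)}\le(1+B)\int_0^1e^{Z(s)}\,ds$. Now let $Z$ be a function of $d$ variables with $|\partial_kZ|\le B_k$. Apply this bound to the first variable, then under the integral sign to the second, and so on:
\[
e^{Z(x_1,\dots,x_d)}\le(1+B_1)\int_0^1e^{Z(s_1,x_2,\dots,x_d)}\,ds_1\le\dots\le\prod_{k=1}^d(1+B_k)\int_{[0,1]^d}e^{Z(s)}\,ds.
\]
Taking logarithms, we have proved the following.

\begin{lemma}\label{lem:max}
If $Z\colon[0,1]^d\to\mathbb R$ is continuously differentiable and $|\partial_kZ|\le B_k$ everywhere for $k=1,\dots,d$, then
\[
\max_{[0,1]^d}Z\le\sum_{k=1}^d\log(1+B_k)+\log\int_{[0,1]^d}e^{Z(s)}\,ds.
\]
\end{lemma}

No mixed derivatives appear, because each step returns the same integrand $e^Z$. The $B_k$ enter only through their logarithms, so crude bounds on them suffice.

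\section{Rate of Convergence}\label{sec:rate}

For a random variable $X$, let $\|X\|_{\psi_2}=\inf\{C>0\colon E[\exp(X^2/C^2)]\le2\}$ be its sub-Gaussian norm.\footnote{This is the standard norm, associated with $\psi_2(x)=\exp(x^2)-1$. The term $-1$ is missing, by an evident misprint, from the definition in \citet{BCLT24}.} The two assumptions are those of \citet{BCLT24}.

\begin{assumption}[Idiosyncratic Noise]\label{as:noise}
The mean-zero variables $\varepsilon_{it}$ are independent, and $\|\varepsilon_{it}\|_{\psi_2}\le\sigma$ for a constant $\sigma>0$ that does not depend on $i$, $t$, $N$, or $T$.
\end{assumption}

We use this assumption only through its textbook consequences
\begin{equation}\label{eq:mgf}
E|\varepsilon_{it}|\le\sigma,\qquad
E\Big[\exp\Big(\sum_{i,t}v_{it}\varepsilon_{it}\Big)\Big]\le\exp\Big(\sigma^2\sum_{i,t}v_{it}^2\Big)\quad\text{for all }v\in\mathbb R^{N\times T}.
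\end{equation}
Appendix \ref{app:moments} verifies them with these constants.

\begin{assumption}[Approximation Error]\label{as:approx}
For some $\alpha,L>0$, there are polynomials $h_K$ of degree at most $K$, with all coefficients in $[-L,L]$, such that $\Delta_K:=\sup_{x\in[0,1]}|h_K(x)-h(x)|=O(K^{-\alpha})$.
\end{assumption}

Under this assumption, $h_K$ together with the true factors and loadings is a feasible point of \eqref{eq:estimator}. We can now state the result.

\begin{theorem}[Rate of Convergence]\label{thm:rate}
Under Assumptions \ref{as:noise} and \ref{as:approx}, the error
\[
R=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\big(\widehat h(\widehat f_t\widehat\lambda_i)-h(f_t\lambda_i)\big)^2
\]
satisfies, with $\rho=(1+2LK^2/\sigma)^2$,
\begin{equation}\label{eq:finite}
E[R]\le\frac{64\sigma^2(T+N+K+1)\log(NT\rho)}{NT}+3\Delta_K^2.
\end{equation}
In particular,
\begin{equation}\label{eq:rate}
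R=O_P\left(\frac{(T+N+K)\log(TNK)}{NT}+K^{-2\alpha}\right).
\end{equation}
\end{theorem}

Appendix \ref{app:proof} contains the proof. Statement \eqref{eq:rate} is Theorem 3.1 of \citet{BCLT24}. We place no restriction on the relative growth of $N$, $T$, and $K$, and the factors and loadings may depend on the noise in any way. Nor does the minimum in \eqref{eq:estimator} have to be attained. The proof applies to any feasible estimator that fits the data at least as well as $h_K(f_t\lambda_i)$.

\medskip
\noindent\textbf{Remark} (Long or Wide Panels). A factor value affects only $N$ fitted returns, and a loading only $T$. Appendix \ref{app:long} inserts these counts into the same proof and obtains
\begin{equation}\label{eq:long}
E[R]=O\left(\frac{\log(NK)}{N}+\frac{\log(TK)}{T}+\frac{K\log(TNK)}{NT}+K^{-2\alpha}\right).
\end{equation}
This is sharper when one dimension is far larger than the other. For instance, if $T=2^N$ and $K=N\to\infty$, the bound in \eqref{eq:long} tends to zero while that in \eqref{eq:rate} does not.\qed

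\section{Comparison with Earlier Proofs}\label{sec:comparison}

Our proof has three inputs besides Lemma \ref{lem:max}: the least squares inequality, the moment bounds \eqref{eq:mgf}, and a bound on how fast the fitted values vary with the parameters. Both earlier methods use these three inputs in some form. The comparison therefore concerns what each needs in addition.

\subsection{Comparison with the chaining proof}

\citet{BCLT24} introduce a metric on the parameter space and state a bound on its covering numbers. They then distinguish two cases, according to whether the fit is within distance $(NT)^{-1/2}$ of the approximating model. In the first case, they invoke the chaining inequality of \citet[Corollary 2.2.8]{VW96} and evaluate an entropy integral. In the second, they form a normalized process, bound its increments, transfer the covering bound to a second metric, and invoke chaining again. Our proof has one case and needs none of these steps.

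\subsection{Comparison with the single-net method}

The simplest earlier route to \eqref{eq:rate} that we know of adapts the single-net method to model \eqref{eq:model}. One constructs and counts a grid, bounds the maximum over the grid, bounds the error from rounding the estimator to the grid, and chooses the mesh to balance the last two bounds. In the version of \citet{SH20}, one also normalizes the process and solves a quadratic inequality. The finite-class offset bound of \citet{LRS15} avoids the normalization but leaves the four grid steps in place.

Lemma \ref{lem:max} and Jensen's inequality replace those four steps. There is no auxiliary set, no rounded estimator, no remainder term, and no mesh to choose. The saving is smaller than in the comparison with chaining. It is not obtained by citation, however, since the two displays before the lemma are its entire proof.

\section{Conclusion}\label{sec:conclusion}

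The convergence rate of the HFL estimator follows from an exponential moment bound at fixed parameter values and the fundamental theorem of calculus. The argument also explains the form of the rate. Each parameter contributes the logarithm of a bound on one partial derivative, and the sum of these contributions is divided by the number of observations.

\begin{thebibliography}{99}

\bibitem[Aden-Ali(2025)]{A25}
Aden-Ali, I. (2025). On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580.

\bibitem[Audibert and Catoni(2011)]{AC11}
Audibert, J.-Y., and O. Catoni (2011). Linear regression through PAC-Bayesian truncation. arXiv:1010.0072v2.

\bibitem[Barron and Cover(1991)]{BC91}
Barron, A. R., and T. M. Cover (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory} 37, 1034--1054.

\bibitem[Blum and Kalai(1999)]{BK99}
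Blum, A., and A. Kalai (1999). Universal portfolios with and without transaction costs. \emph{Machine Learning} 35, 193--205.

\bibitem[Borri et~al.(2024)]{BCLT24}
Borri, N., D. Chetverikov, Y. Liu, and A. Tsyvinski (2024). One factor to bind the cross-section of returns. arXiv:2404.08129.

\bibitem[Gallagher(1967)]{G67}
Gallagher, P. X. (1967). The large sieve. \emph{Mathematika} 14, 14--20.

\bibitem[Holzm\"uller and Bach(2025)]{HB25}
Holzm\"uller, D., and F. Bach (2025). Convergence rates for non-log-concave sampling and log-partition estimation. \emph{Journal of Machine Learning Research} 26. arXiv:2303.03237.

\bibitem[Liang et~al.(2015)]{LRS15}
Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. \emph{Conference on Learning Theory}. arXiv:1502.06134.

\bibitem[Schmidt-Hieber(2020)]{SH20}
Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics} 48, 1875--1897.

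\bibitem[van der Vaart and Wellner(1996)]{VW96}
van der Vaart, A. W., and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Vershynin(2018)]{V18}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}

\appendix
\section{Econometrics Appendix}

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:proof}

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^{N\times T}$, and let $p=T+N+K+1$. Every feasible matrix of fitted values in \eqref{eq:estimator} has the form
\[
M_{it}(\xi)=L\sum_{j=0}^K(2a_j-1)(\phi_tl_i)^j,\qquad\xi=(a,\phi,l)\in[0,1]^p.
\]
In absolute value, $M_{it}$ is at most $L(K+1)$, its derivative in $a_j$ is at most $2L$, and its derivatives in $\phi_t$ and $l_i$ are at most $L\sum_{j\le K}j$. All of these are at most $A=2LK^2$.

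For $(\xi,\xi')\in[0,1]^{2p}$, define
\[
U=M(\xi)-M(\xi'),\qquad Z(\xi,\xi')=\frac{8\langle\varepsilon,U\rangle-\|U\|^2}{64\sigma^2}.
\]
By \eqref{eq:mgf} with $v=U/(8\sigma^2)$, we have $E[e^Z]\le1$ at each fixed point. Since $|U_{it}|\le2A$ and $|\partial_kU_{it}|\le A$,
\begin{equation}\label{eq:derivative}
|\partial_kZ|=\frac1{64\sigma^2}\Big|\sum_{i,t}(8\varepsilon_{it}-2U_{it})\,\partial_kU_{it}\Big|
\le B:=\frac{A}{16\sigma^2}\sum_{i,t}(2|\varepsilon_{it}|+A),
\end{equation}
and $1+E[B]\le NT(1+A/\sigma)^2=NT\rho$ by \eqref{eq:mgf}. Apply Lemma \ref{lem:max} for each realization of $\varepsilon$ and take expectations. By Jensen's inequality and Tonelli's theorem,
\begin{equation}\label{eq:max}
E[\max Z]\le2p\log(1+E[B])+\log\int_{[0,1]^{2p}}E[e^Z]\le2p\log(NT\rho).
\end{equation}

Now let $H$, $H_K$, and $\widehat H$ be the matrices with entries $h(f_t\lambda_i)$, $h_K(f_t\lambda_i)$, and $\widehat h(\widehat f_t\widehat\lambda_i)$. Both $\widehat H$ and $H_K$ are values of $M$, and $\|H+\varepsilon-\widehat H\|^2\le\|H+\varepsilon-H_K\|^2$ by \eqref{eq:estimator}. Expanding the squares and then using the definition of $Z$,
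\begin{align*}
\|\widehat H-H\|^2-\|H_K-H\|^2&\le2\langle\varepsilon,\widehat H-H_K\rangle\\
&\le16\sigma^2\max Z+\tfrac14\|\widehat H-H_K\|^2\\
&\le16\sigma^2\max Z+\tfrac12\|\widehat H-H\|^2+\tfrac12\|H_K-H\|^2.
\end{align*}
Since $\|\widehat H-H\|^2=NTR$ and $\|H_K-H\|^2\le NT\Delta_K^2$, this rearranges to
\begin{equation}\label{eq:basic}
R\le\frac{32\sigma^2\max Z}{NT}+3\Delta_K^2.
\end{equation}
Together, \eqref{eq:max} and \eqref{eq:basic} give \eqref{eq:finite}. Finally, $\log(NT\rho)=O(\log(TNK))$ and $\Delta_K=O(K^{-\alpha})$, so Markov's inequality gives \eqref{eq:rate}.\qed

\subsection{Sub-Gaussian moment bounds}\label{app:moments}

For completeness, we recall the standard proof of \eqref{eq:mgf}; see \citet[Proposition 2.5.2]{V18}. Let $X=\varepsilon_{it}/\sigma$, so that $E[X]=0$ and $E[e^{X^2}]\le2$. Then $1+E[X^2]\le2$, and hence $E|X|\le1$. If $|s|\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give $E[e^{sX}]\le E[e^{s^2X^2}]\le2^{s^2}$. If $|s|>1$, the inequality $sX\le(s^2+X^2)/2$ gives $E[e^{sX}]\le\sqrt2\,e^{s^2/2}$. In both cases $E[e^{sX}]\le e^{s^2}$. Set $s=\sigma v_{it}$ and multiply over $i$ and $t$, using independence.

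\subsection{Long or wide panels}\label{app:long}

To prove \eqref{eq:long}, restrict both sums in \eqref{eq:derivative} to the entries $U_{it}$ that involve the $k$th coordinate. Their number $n_k$ is $N$ for a factor value, $T$ for a loading, and $NT$ for a coefficient. This gives $|\partial_kZ|\le B_k$ with $1+E[B_k]\le n_k\rho$. Using these bounds in Lemma \ref{lem:max} replaces \eqref{eq:max} with
\[
E[\max Z]\le2T\log(N\rho)+2N\log(T\rho)+2(K+1)\log(NT\rho).
\]
Taking expectations in \eqref{eq:basic} now yields \eqref{eq:long}.\qed

\end{document}
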